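\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\T}{\mathrm{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aeff}{\alpha_{\mathrm{eff}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks[4]

\begin{document}

\title{A Step-Size Barrier for Linear Methods in Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the stability of a distributed method can be made independent of the network when the local losses are smooth but nonconvex. Such independence is known for convex losses, and it was recently claimed in the nonconvex case for a degree-scaled ADMM. We give a negative answer for linear methods, which combine iterates, gradients and messages with scalar coefficients fixed in advance. Memory and message size are unrestricted, and the coefficients may depend on the node, the round and the whole graph. We measure the step size of such a method by the rate per round at which it leaves a strict maximum shared by all agents. Our main theorem shows that, above a threshold set by distances in the graph, the method diverges exponentially on a two-dimensional quadratic problem with nonconvex local losses and a strongly convex sum. On every connected graph with $n$ nodes and average distance $\bar D$, the largest stable step size for $L$-smooth losses lies between $1/(10L\bar D)$ and $216\log_2 n/(L\bar D)$. Step sizes that decay like $k^{-\tau}$, $0<\tau<1$, independently of the network incur a worst-case overshoot of $\exp(\Omega(n^{(1-\tau)/\tau}))$ on rings, and this power of $n$ is optimal. For the degree-scaled ADMM the overshoot is $\exp(\Omega(n^2))$. Finally, for quadratic problems with suitable fixed curvature bounds, a single time-invariant gossip rule with one gradient per iteration can converge on a whole family of networks if and only if their spectral gaps are bounded away from zero.
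\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization lets a group of agents solve a common problem while each agent keeps its data and talks only to its neighbors \cite{NO}. An agent usually knows its own degree, but it rarely knows the size or the spectrum of the network. It is therefore important to know whether the parameters of a method can be chosen without this global information.

We study this question for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^p}\ f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is a smooth, possibly nonconvex loss held by agent $i$. Problem \eqref{eq:problem} is the special case of stochastic composite optimization with no regularizer and no noise. An obstruction found here also applies to that wider class.

For convex local losses the answer is positive. NIDS \cite{NIDS} converges on every connected graph with node-specific step sizes that depend only on local smoothness constants. Recent adaptive methods retain a network-independent step-size condition \cite{CKS}. A poorly connected network slows these methods down, but it does not destabilize them.

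For nonconvex local losses, the standard conditions for exact convergence with a constant step size involve the spectral gap. This holds for gradient tracking \cite{XKK} and for EXTRA \cite{EXTRA} and its relatives \cite{AY}. Distributed gradient descent avoids the gap when the local losses are coercive, but with a constant step size it solves only a penalized problem \cite{ZY}. Diminishing step sizes give asymptotic convergence on each fixed graph \cite{NEXT}. Normalized updates, which are nonlinear, avoid tuning to the network \cite{LCMH}. Most recently, Zhang, Xiong, Xu, You and Shi \cite{HSM} proposed HSM-ADMM, an alternating direction method of multipliers in which agent $i$ uses a step size proportional to $k^{-1/3}/(d_i+1)$, where $d_i$ is its degree. They argue that this choice makes stability independent of the global topology. The present work starts from that claim and asks whether any choice of coefficients can achieve it.

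\begin{table*}[t]
\caption{Step-size conditions for distributed methods}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Method & Local losses & Step size per round & Type of statement\\
\midrule
NIDS \cite{NIDS} & convex & $<2/L$ & sufficient\\
Gradient tracking \cite{XKK} & nonconvex & $\mathcal{O}(\gamma^2/L)$ & sufficient\\
HSM-ADMM \cite{HSM} & nonconvex & $\propto k^{-1/3}/(d_i+1)$ & claimed independent of topology; see Corollary \ref{cor:hsm}\\
\midrule
This work, Algorithm \ref{alg:tree} & nonconvex & $1/(8L\bar D)$ & sufficient on every graph\\
This work, every linear method & nonconvex & $\aeff\le 6/(L\ell)\le 216\log_2 n/(L\bar D)$ & necessary on every graph\\
\bottomrule
\end{tabular}

\vspace{3pt}
{\footnotesize Here $\gamma$ is the spectral gap of a positive semidefinite gossip matrix, $\bar D$ and $\ell$ are defined in \eqref{eq:invariants}, and $\aeff$ is defined in \eqref{eq:aeff}.}
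\end{table*}

Existing negative results do not settle the question. Communication lower bounds \cite{AS15,Scaman,SH,LD} limit the speed of convergence. They hold in some form for convex losses too, and they leave room for a method that converges slowly with a large step size. Known divergence examples concern particular algorithms, either without local smoothness \cite{HZZS} or on two nodes \cite{CK}. The closest results come from neighboring areas. Tegling, Bamieh and Sandberg \cite{TBS} showed that high-order consensus with fixed gains loses stability when the algebraic connectivity tends to zero. Yang, Li, Fatkhullin and He \cite{YLFH} showed that untuned centralized SGD incurs a factor exponential in the unknown smoothness constant. In our setting the smoothness constant is known and the instability comes from the network.

To our knowledge, the results below are the first graph-dependent necessary conditions for stability that cover all linear methods. These are the methods whose scalar coefficients do not depend on the observed data. Table \ref{tab:compare} places the results next to earlier conditions. The contributions are as follows.
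\begin{enumerate}
\item[(1)] \textbf{A Barrier for All Linear Methods:} Suppose two sufficiently large groups of agents are $r$ hops apart. Then a linear method that leaves a shared maximum at some exponential rate also leaves the minimizer of some strongly convex problem at that rate, up to a loss of $\mathcal{O}(1/r)$ (Theorem \ref{thm:barrier}). This holds even if the method knows the graph.

\item[(2)] \textbf{The Largest Stable Step Size on Every Graph:} With the step size measured by this escape rate, the threshold is $1/(L\bar D)$ up to a factor $\mathcal{O}(\log n)$ (Theorem \ref{thm:law}). We determine it up to constants on rings, grids, complete binary trees, hypercubes and expanders.

\item[(3)] \textbf{The Cost of Ignoring the Network:} Any fixed amount of local nonconvexity makes a network-independent constant step size unstable on long rings (Theorem \ref{thm:constant}). Polynomially decaying step sizes cause an exponential overshoot, whose optimal exponent we find (Theorem \ref{thm:decay}). This applies to HSM-ADMM. Both theorems take the condition number of $f$ to be at least $16$.

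\item[(4)] \textbf{A Characterization by Expansion:} Consider quadratic problems with local curvature in $[-\nu,L]$ and average curvature at least $\mu$, where $\mu,\nu>0$ and $2\mu+\nu\le L$. One time-invariant, finite-memory gossip rule with one gradient per iteration can solve them on a family of networks exactly when the spectral gaps are bounded below (Theorem \ref{thm:expander}).
\end{enumerate}

Our argument borrows the use of two distant groups from \cite{AS15,Scaman}, the polynomial description of methods with fixed coefficients from \cite{AS16}, and the geometry of two projections from \cite{Halmos}. The new step is to treat the angle between two local Hessians as the variable of the polynomial, and to extrapolate from strongly convex problems to a problem with a saddle. The stable methods that show tightness are built from known ideas.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:alg} describes the methods. Section \ref{sec:analysis} states the results, Section \ref{sec:examples} evaluates them on specific networks, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

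{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, and $\mathbf{J}=\one\one^\T/n$. The vector $\x$ stacks $x_1,\dots,x_n$, their mean is $\bar x$, and $\nabla F(\x)$ stacks the $\nabla f_i(x_i)$. Matrices indexed by nodes or edges act blockwise on stacked vectors. The symbol $|\cdot|$ also denotes cardinality or Lebesgue measure. The Chebyshev polynomial of degree $d$ is $T_d$. Finally, $\mathrm{prox}^c_{f_i}(x)$ minimizes $f_i(u)+\|u-x\|^2/(2c)$ over $u$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Graph Theory}
The network is a graph $\mathcal{G}$ on $\mathcal{V}=\{1,\dots,n\}$ with degrees $d_i$, incidence matrix $M$, Laplacian $\mathbf{L}_G=M^\T M$ and hop distance $\dist$. Its \emph{average distance} and its \emph{separation} are
\begin{equation}\label{eq:invariants}
\begin{aligned}
\bar D&\triangleq\frac1{n^2}\sum_{i,j}\dist(i,j),\\
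\ell&\triangleq\max_{S,S'}\frac{\min\{|S|,|S'|\}}{n}\,\dist(S,S').
\end{aligned}
\end{equation}
The maximum runs over nonempty subsets of $\mathcal{V}$, and $\dist(S,S')$ is the smallest distance between their nodes. The quantity $\ell$ is a weighted form of Gromov's separation distance \cite{Gromov}.

A \emph{gossip matrix} $W$ is symmetric and entrywise nonnegative, satisfies $W\one=\one$, and has $W_{ij}=0$ when $\dist(i,j)>1$. Its \emph{spectral gap} is $\gamma(W)=1-\lambda_2(W)$, where $\lambda_2$ is the second largest eigenvalue. The Metropolis matrix, with $W_{ij}=1/(1+\max\{d_i,d_j\})$ on edges, is an example that needs only local degrees.

\subsection{Problem Formulation}
Our negative results use only quadratic problems. For $0<\mu,\nu\le L$, let $\Q(L,\nu,\mu)$ be the class of problems \eqref{eq:problem} with $f_i(x)=\frac12x^\T H_ix+b_i^\T x$, where the symmetric matrices $H_i$ satisfy
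\begin{equation}\label{eq:class}
-\nu I\preceq H_i\preceq LI,\qquad \frac1n\sum_{i=1}^nH_i\succeq\mu I .
\end{equation}
Thus $\nu$ bounds the local nonconvexity, while $f$ is strongly convex with a unique minimizer $x^\star$.

\subsection{Assumptions}
\begin{assumption}[Network]\label{as:graph}
The graph $\mathcal{G}$ has $n\ge2$ nodes and is undirected and connected.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Lower Bound]\label{as:lower}
$f^\star\triangleq\inf f>-\infty$.
\end{assumption}

These are the assumptions of \cite{HSM} with zero regularizers and exact gradients. Assumption \ref{as:graph} is in force throughout, and every problem in $\Q(L,\nu,\mu)$ satisfies the other two. An individual loss need not be bounded below. Remark \ref{rem:coercive} discusses that case.

\section{Algorithm Development}\label{sec:alg}
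This section defines the class of methods and their step size. It then gives two methods that will serve as upper bounds.

\subsection{Linear Methods}
\begin{definition}[Linear Method]\label{def:linear}
Every agent starts with a common point $x^0$ in its memory. In each round it may send any stored vectors to its neighbors. Before the first round and after each round, agent $i$ may perform finitely many of the following operations and store the results:
\begin{itemize}
\item form a linear combination of stored vectors with scalar coefficients;
\item evaluate $\nabla f_i$, or $\mathrm{prox}^c_{f_i}$ with $0<c<1/L$, at a stored vector.
\end{itemize}
After $k$ rounds it outputs a stored vector $x_i^k$. All choices are fixed in advance. They may depend on $\mathcal{G}$, $i$, $k$, $L$, $\nu$ and $\mu$, but not on the losses, $x^0$ or $p$.
\end{definition}

The class contains distributed gradient descent, EXTRA, NIDS, gradient tracking and linearized ADMM. It allows momentum, local steps, accelerated gossip, scheduled restarts and aggregation over spanning trees. It excludes normalization, clipping and line searches.

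HSM-ADMM \cite{HSM} is linear on problem \eqref{eq:problem}. With exact gradients, its momentum estimator equals $\nabla F(\x^k)$. With zero regularizers, the two splitting terms in its primal update cancel. Started from a common point and zero multipliers, it becomes
\begin{equation}\label{eq:admm}
\begin{aligned}
\x^{k+1}&=\x^k-(Q^k)^{-1}\bigl(\nabla F(\x^k)+\mathbf{w}^k+\rho^k\mathbf{L}_G\x^k\bigr),\\
\mathbf{w}^{k+1}&=\mathbf{w}^k+\rho^k\mathbf{L}_G\x^{k+1},\qquad \mathbf{w}^0=0,
\end{aligned}
\end{equation}
where $Q^k=\diag(\eta_1^k,\dots,\eta_n^k)$ and
\begin{equation}\label{eq:schedule}
\rho^k=c_\rho(k+1)^{1/3},\quad \eta_i^k=c_\eta(d_i+1)(k+1)^{1/3}.
\end{equation}
We have shifted the index by one because the published schedule vanishes at $k=0$.

\subsection{Effective Step Size}
A general linear method has no single coefficient that plays the role of a step size, so we use a test problem. Gradient descent with step size $\alpha$ multiplies its iterate by $1+\alpha\nu$ on the loss $-\nu x^2/2$. This suggests the following definition.

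\begin{definition}[Effective Step Size]
Let $\psi_i^k(a)$ be the output $x_i^k$ when $p=1$, $x^0=1$ and every loss is $ax^2/2$. The \emph{escape exponent} and the \emph{effective step size} are
\begin{equation}\label{eq:aeff}
\begin{aligned}
\Gamma^k(\nu)&\triangleq\max_i\ln|\psi_i^k(-\nu)|,\\
\aeff&\triangleq\inf_{0<\nu\le L}\ \limsup_{k\to\infty}\frac{\Gamma^k(\nu)}{\nu k}.
\end{aligned}
\end{equation}
\end{definition}

Lemmas \ref{lem:calib} and \ref{lem:convex} below bound these quantities from below in terms of ordinary step sizes and convergence guarantees.

\subsection{Two Stable Methods}
The first method is an aggregated gradient method with delays \cite{BHG}. As in \cite{KSJ}, its analysis depends on the average delay. Choose a root $o$ that minimizes $\sum_i\dist(o,i)$, and fix a shortest-path tree rooted at $o$. Let $\delta_i=\dist(o,i)$ and $D_o=\max_i\delta_i$. Write $z^k=x_o^k$, with $z^k=x^0$ for $k<0$. The root uses $g^k=0$ for $k<D_o$, and afterwards
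\begin{equation}\label{eq:g}
g^k=\nabla f_o(z^k)+\frac1n v_o^k-\frac1n\sum_{i=1}^n\nabla f_o(z^{k-2\delta_i}),
\end{equation}
where $v_o^k$ is the sum collected in Algorithm \ref{alg:tree}.

\begin{algorithm}[t]
\caption{Pipelined gradient descent, as run by agent $i$}\label{alg:tree}
\begin{algorithmic}[1]
\State Set $\alpha=1/(8L\bar D)$, $x_i^0=x^0$, $v_i^0=\nabla f_i(x^0)$.
\For{$k=0,1,\dots$}
\State Send $x_i^k$ to the children and $v_i^k$ to the parent.
\State If $i=o$, set $x_i^{k+1}=x_i^k-\alpha g^k$.
\State If $i\ne o$, set $x_i^{k+1}=x^k_{\mathrm{parent}(i)}$.
\State Set $v_i^{k+1}=\nabla f_i(x_i^{k+1})+\sum_{j\text{ child of }i}v_j^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The second method is gradient tracking \cite{NEXT,QL}, with polynomial filtering in the spirit of \cite{Scaman,SH}:
\begin{equation}\label{eq:gt}
\begin{aligned}
\x^{t+1}&=W_t\x^t-\alpha\y^t,\qquad \y^0=\nabla F(\x^0),\\
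\y^{t+1}&=W_t\y^t+\nabla F(\x^{t+1})-\nabla F(\x^t).
\end{aligned}
\end{equation}
We will take $W_t=\phi_m(W)$, which costs $m$ rounds, where
\[
\phi_m(\lambda)=\frac{1-T_{m+1}(\lambda)}{(m+1)^2(1-\lambda)}
\]
is the normalized Fej\'er kernel. It is a polynomial of degree $m$ with $\phi_m(1)=1$ and $0\le\phi_m\le1$ on $[-1,1]$. Since $|T_{m+1}|\le1$ on this interval,
\begin{equation}\label{eq:fejer}
\|\phi_m(W)-\mathbf{J}\|\le\min\Bigl\{1,\frac{2}{(m+1)^2\gamma(W)}\Bigr\}.
\end{equation}
Between iterations, each agent outputs its latest iterate.

\section{Stability Analysis}\label{sec:analysis}
We first define stability and collect the supporting lemmas. We then state the barrier and derive its consequences.

\subsection{Stability Measure}
\begin{definition}[Stability]
On a problem in $\Q(L,\nu,\mu)$, let $E_k\triangleq\max_i\|x_i^k-x^\star\|$. A method \emph{diverges exponentially} on this problem if $\limsup_k k^{-1}\ln E_k>0$ for some $x^0$. It is \emph{stable} on $\mathcal{G}$ if this happens on no problem in $\Q(L,L,\mu)$, for any $\mu>0$. The \emph{largest stable step size} $\alpha^\star(\mathcal{G})$ is the supremum of $\aeff$ over stable linear methods.
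\end{definition}

This requirement is weak. It is met by every method whose errors grow at most polynomially.

\subsection{Key Lemmas}
\begin{lemma}\label{lem:calib}
The following statements hold for linear methods.
\begin{enumerate}
\item[(a)] Suppose that, when all losses are equal, some agent outputs after $k$ rounds the iterate $z^{t(k)}$ of
\[
z^{t+1}=z^t-\alpha_t\nabla f(z^t)+\omega_t(z^t-z^{t-1}),
\]
where $z^{-1}=z^0=x^0$ and $\alpha_t,\omega_t\ge0$. Then $\Gamma^k(\nu)\ge\sum_{t<t(k)}\ln(1+\nu\alpha_t)$. In particular, one step of size $\alpha$ every $m$ rounds gives $\aeff\ge\alpha/(m(1+\alpha L))$.
\item[(b)] Run \eqref{eq:admm} on any graph with arbitrary constants $\rho^k=\rho>0$ and $\eta_i^k=\eta_i>0$. Then $\aeff\ge1/(\bar\eta+L)$, where $\bar\eta=\frac1n\sum_i\eta_i$.
\item[(c)] Suppose that some agent $i$ has $x_i^0=x^0$ and, whenever all losses equal the same $L$-smooth $f$, satisfies
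\[
\sum_{j<k}\|\nabla f(x_i^j)\|^2\le B\bigl(f(x^0)-f(x_i^k)\bigr)\quad\text{for all }k,
\]
where $B>0$. Then $\aeff\ge1/(B+2L)$.
\end{enumerate}
\end{lemma}

\textit{Proof:} See Appendix \ref{app:calib}.

A positive escape rate is also forced by good performance on convex problems alone.

\begin{lemma}\label{lem:convex}
Consider a linear method without proximal steps, in which each agent evaluates at most $q\ge1$ gradients before the first round and after each round. Suppose that, for some agent $i$ and some $C,\alpha>0$,
\[
\psi_i^k(0)=1,\qquad|\psi_i^k(a)|\le Ce^{-\alpha ak}
\]
for all $k$ and all $a\in[0,L]$. Given $\nu\in(0,L]$, set $\delta=\min\{\frac12,e^{-5\pi q/(\alpha\nu)}\}$. Then $\limsup_k\Gamma^k(\nu')/k\ge q\delta$ for some $\nu'\in(0,\nu]$.
\end{lemma}

\textit{Proof:} See Appendix \ref{app:convex}.

We next construct the hard problems. Let $S,S'\subset\mathcal{V}$ have at least $\beta n$ nodes each, with $\beta>0$, and let $r=\dist(S,S')\ge1$. For $s\in[0,1]$, define the unit vectors
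\[
u=(\sqrt s,\sqrt{1-s})^\T,\qquad u'=(-\sqrt s,\sqrt{1-s})^\T .
\]
Set $\Pi_i=uu^\T$ for $i\in S$, $\Pi_i=u'u'^\T$ for $i\in S'$, and $\Pi_i=0$ otherwise. Problem $\mathsf{P}_s$ has $p=2$, $x^0=(1,0)^\T$, $b_i=0$ and
\begin{equation}\label{eq:hard}
H_i=-\nu I+(L+\nu)\Pi_i .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $\theta\triangleq\frac{\mu+\nu}{2\beta(L+\nu)}$.
\begin{enumerate}
\item[(a)] If $\theta\le s\le1-\theta$, then $\mathsf{P}_s\in\Q(L,\nu,\mu)$ and $x^\star=0$.
\item[(b)] For every linear method, the first coordinate of $x_i^k$ on $\mathsf{P}_s$ is a polynomial in $s$ of degree at most $k/r+1$. Its value at $s=0$ is $\psi_i^k(-\nu)$.
\end{enumerate}
\end{lemma}

\textit{Proof:} See Appendix \ref{app:poly}.

\begin{remark}
At $s=0$ all agents share a direction of negative curvature. For $s\in[\theta,1-\theta]$, each group supplies the curvature that the other lacks. The method gains only one degree in $s$ for each trip between the groups. This limits how differently it can behave in the two situations.
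\end{remark}

We use the Remez inequality \cite[Thm.~5.1.1]{BE}. If $P$ is a real polynomial of degree at most $d$, $\mathcal{J}$ is a compact interval, and $\mathcal{A}\subseteq\mathcal{J}$ has positive measure, then
\begin{equation}\label{eq:remez}
\max_{\mathcal{J}}|P|\le T_d\bigl(2|\mathcal{J}|/|\mathcal{A}|-1\bigr)\sup_{\mathcal{A}}|P| .
\end{equation}

\begin{lemma}\label{lem:remez}
Let $\mathcal{I}\subseteq\mathcal{J}$ be compact intervals of positive length, let $\varepsilon\in(0,1)$, and set $\chi(\varepsilon)=\arccosh\bigl(\frac{2|\mathcal{J}|}{\varepsilon|\mathcal{I}|}-1\bigr)$. If $P$ is a real polynomial of degree at most $d$, where $d\ge1$ is real, then
\begin{equation}\label{eq:good}
|P(s)|\ge e^{-d\chi(\varepsilon)}\max_{\mathcal{J}}|P|
\end{equation}
for all $s\in\mathcal{I}$ outside a set of measure at most $\varepsilon|\mathcal{I}|$. Given any infinite sequence of such pairs $(P,d)$, some $s\in\mathcal{I}$ satisfies \eqref{eq:good} for infinitely many of them.
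\end{lemma}

\textit{Proof:} See Appendix \ref{app:remez}.

The last two lemmas compare the graph quantities and establish convergence of the two stable methods.

\begin{lemma}\label{lem:graph}
Every connected graph with $n\ge2$ satisfies $\ell\ge1/3$ and $\bar D\le36\,\ell\log_2n$.
\end{lemma}

\textit{Proof:} See Appendix \ref{app:graph}.

\begin{lemma}\label{lem:upper}
Let Assumptions \ref{as:graph}--\ref{as:lower} hold.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:tree} satisfies $x_i^k=z^{k-\delta_i}$ and
\[
\sum_{k\ge D_o}\|\nabla f(z^k)\|^2\le16L\bar D\,\bigl(f(x^0)-f^\star\bigr).
\]
\item[(b)] In \eqref{eq:gt}, let each $W_t$ be symmetric with $W_t\one=\one$, and let $\alpha=\zeta^2/(8L)$ with $\zeta\in(0,1]$. Define
\begin{gather*}
X_t^2=\frac1n\sum_i\|x_i^t-\bar x^t\|^2,\\
Y_t^2=\frac1{nL^2}\sum_i\|y_i^t-\bar y^t\|^2,\\
V_t=\frac{f(\bar x^t)-f^\star}{L}+X_t^2+\frac{\zeta^2}{24}Y_t^2 .
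\end{gather*}
If $\|W_t-\mathbf{J}\|\le1$, then $V_{t+1}\le5V_t$. If $\|W_t-\mathbf{J}\|\le1-\zeta$, then
\[
V_{t+1}\le V_t-\frac{\alpha}{2L}\|\nabla f(\bar x^t)\|^2-\frac\zeta4X_t^2 .
\]
\end{enumerate}
\end{lemma}

\textit{Proof:} See Appendix \ref{app:upper}.

\subsection{The Step-Size Barrier}
\begin{theorem}[Barrier]\label{thm:barrier}
Suppose that $\mathcal{G}$ has two sets of at least $\beta n$ nodes at distance $r\ge1$, and that
\[
\theta=\frac{\mu+\nu}{2\beta(L+\nu)}\le\frac14 .
\]
Fix any linear method. Each of the following holds for some $s\in[\theta,1-\theta]$, so that $\mathsf{P}_s\in\Q(L,\nu,\mu)$ and $\|x^0-x^\star\|=1$.
\begin{enumerate}
\item[(a)] For any given $k$, with $s$ depending on $k$,
\[
\ln E_k\ge\Gamma^k(\nu)-3\sqrt\theta\,(k/r+1).
\]
\item[(b)] On a single problem,
\[
\limsup_{k\to\infty}\frac{\ln E_k}{k}\ge\limsup_{k\to\infty}\frac{\Gamma^k(\nu)}{k}-\frac{3\sqrt\theta}{r}.
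\]
\item[(c)] On a single problem and for all $k\ge0$,
\[
\ln E_k\ge\Gamma^k(\nu)-(k/r+1)\ln\bigl(12(k+1)^2\bigr).
\]
\end{enumerate}
\end{theorem}

\textit{Proof:} See Appendix \ref{app:barrier}.

\begin{theorem}[Largest Stable Step Size]\label{thm:law}
For every connected graph with $n\ge2$ and every gossip matrix $W$ on it,
\begin{equation}\label{eq:law}
\max\Bigl\{\frac1{10\bar D},\frac{\sqrt{\gamma(W)}}{66}\Bigr\}\le L\alpha^\star(\mathcal{G})\le\frac6\ell\le\frac{216\log_2n}{\bar D}.
\end{equation}
\end{theorem}

\textit{Proof:} See Appendix \ref{app:law}.

\begin{remark}[Heterogeneous Step Sizes]
By Lemma \ref{lem:calib}(b), recursion \eqref{eq:admm} with constant parameters can be stable only if $\bar\eta\ge L(\ell/6-1)$. Node-specific step sizes may distribute this requirement unevenly, but they cannot remove it. Similarly, the constant in Lemma \ref{lem:calib}(c) must satisfy $B\ge L(\ell/6-2)$ for a stable method. Its descent guarantee therefore depends on the network even when all losses are equal.
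\end{remark}

\begin{remark}[Coercive Local Losses]\label{rem:coercive}
Add $\nu\max\{\|x\|-R,0\}^2$ to every loss of a divergent problem $\mathsf{P}_s$. The losses become coercive and $(L+2\nu)$-smooth, and $f$ remains strongly convex with minimizer $0$. The run of a method that uses only gradients is unchanged until it queries a point outside the ball of radius $R$. By scaling $x^0$, we see that its queries or outputs leave this ball from starting points arbitrarily close to the minimizer. For coercive losses we claim this instability, and not unbounded growth.
\end{remark}

\subsection{Network-Independent Step Sizes}
Suppose a rule sets the coefficients from the degrees, or from the shape of a neighborhood of fixed radius. With equal losses it produces the same run on all long rings, so its escape exponent does not depend on $n$. The next two theorems apply to such rules.

\begin{theorem}[Constant Step Sizes]\label{thm:constant}
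Let $0<\mu,\nu\le L/16$. A linear method on the ring with $n\ge3$ nodes diverges exponentially on some problem in $\Q(L,\nu,\mu)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\aeff\ge8/(\nu n)$;
\item[(b)] the hypotheses of Lemma \ref{lem:convex} hold and $n\ge8/(q\delta)$.
\end{enumerate}
\end{theorem}

\textit{Proof:} See Appendix \ref{app:rings}.

Part (b) assumes nothing about the signs or sizes of the coefficients. NIDS with step size $1/L$ satisfies the hypotheses of Lemma \ref{lem:convex} with constants independent of $n$, and it converges on every ring when the local losses are convex. No linear method retains both properties for any $\nu>0$.

\begin{theorem}[Diminishing Step Sizes]\label{thm:decay}
Let $0<\mu,\nu\le L/16$, $\tau\in(0,1)$, $c_0>0$ and $c_1\ge0$. Suppose that a linear method on the ring with $n$ nodes satisfies
\begin{equation}\label{eq:growth}
\Gamma^k(\nu)\ge c_0k^{1-\tau}-c_1\quad\text{for all }k.
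\end{equation}
There are $c,n_0>0$, depending only on $\tau,c_0,c_1$, such that the following hold for $n\ge n_0$. The problems in (a) and (b) lie in $\Q(L,\nu,\mu)$ and have $b_i=0$ and $\|x^0\|=1$.
\begin{enumerate}
\item[(a)] On some problem, $E_k\ge\exp(c\,n^{(1-\tau)/\tau})$ at round $k=\lfloor(c_0n/15)^{1/\tau}\rfloor$.
\item[(b)] On some problem, $E_k\ge c\exp(c_0k^{1-\tau}/2)$ at every round $k\le c\,(n/\ln n)^{1/\tau}$.
\end{enumerate}
Conversely, there is a linear method that uses only $L$, $\tau$ and neighboring degrees, satisfies \eqref{eq:growth} for some $c_0,c_1$ independent of the graph, and converges on $\Q(L,\nu,\mu)$ on every connected graph. On rings, with $b_i=0$ and $\|x^0\|=1$, it satisfies $\sup_kE_k\le\exp(Cn^{(1-\tau)/\tau})$, where $C$ depends only on $\tau$ and $L/\mu$.
\end{theorem}

\textit{Proof:} See Appendix \ref{app:rings}.

By Lemma \ref{lem:calib}(a), condition \eqref{eq:growth} holds for step sizes proportional to $k^{-\tau}$. Part (b) shows that selecting the best round does not avoid a transient of length $\Omega((n/\ln n)^{1/\tau})$.

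\begin{corollary}[HSM-ADMM]\label{cor:hsm}
Fix $c_\rho,c_\eta>0$ and $0<\mu,\nu\le L/16$. There is $c>0$ with the following property. On every sufficiently long ring, some problem in $\Q(L,\nu,\mu)$ with $\|x^0-x^\star\|=1$ makes both the error and the KKT residual of HSM-ADMM, as given by \eqref{eq:admm}--\eqref{eq:schedule}, exceed $e^{cn^2}$ at an iteration $k=\mathcal{O}(n^3)$.
\end{corollary}

\textit{Proof:} See Appendix \ref{app:hsm}.

\begin{remark}
The proof of \cite[Thm.~2]{HSM} estimates the average of the squared KKT residuals. By Corollary \ref{cor:hsm}, no such estimate can be polynomial in $n$ when $c_\eta$ is independent of $n$. The corollary does not exclude an asymptotic rate with a graph-dependent constant. The discrepancy arises in \cite[Lemma~1]{HSM}, where an inequality valid on the range of $A=[M;I]$ is applied to the dual increment. That increment is a multiple of $[M\x;\x-\y]$, where $\y$ is the splitting variable. It lies in the range of $A$ only if $M\y=0$.
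\end{remark}

We finish with methods that access the network only through a gossip matrix, written in a state-space form similar to that of \cite{SVL}. A \emph{stationary gossip rule} consists of matrices $A(\lambda)$, $B(\lambda)$, $C(\lambda)$ of sizes $m\times m$, $m\times1$, $1\times m$ with real polynomial entries. Given $W$, it starts from $\bm\xi^0=0$ and iterates
\[
\x^k=C(W)\bm\xi^k,\quad \bm\xi^{k+1}=A(W)\bm\xi^k+B(W)\nabla F(\x^k).
\]
EXTRA, NIDS and gradient tracking have this form when they start at zero and use a uniform constant step size.

\begin{theorem}[Expanders]\label{thm:expander}
Let $\mu,\nu>0$ satisfy $2\mu+\nu\le L$, and let $\mathcal{W}$ be any family of gossip matrices. There is a single stationary gossip rule that converges to $x^\star$ for all $W\in\mathcal{W}$ and all problems in $\Q(L,\nu,\mu)$ if and only if $\inf_{W\in\mathcal{W}}\gamma(W)>0$.
\end{theorem}

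\textit{Proof:} See Appendix \ref{app:expander}.

\section{Numerical Examples}\label{sec:examples}
The values in this section come from evaluating the bounds. No simulation is involved.

Consider a ring with $n=1000$ and $\mu=\nu=L/16$. Two opposite arcs of $250$ nodes give $\beta=1/4$, $r=251$ and $\theta=4/17$. Take any linear method that performs one gradient step of size $1/L$ per round when all losses are equal. Theorem \ref{thm:barrier}(a) gives a problem with
\[
\ln E_{500}\ge500\ln(17/16)-4.5>25.8 .
\]
The error thus grows by a factor above $10^{11}$ in $500$ rounds, although $f$ has condition number at most $16$.

\begin{table}[t]
\caption{Orders of magnitude on standard networks}
\label{tab:graphs}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
Network & $\bar D$ & $\ell$ & $L\alpha^\star$\\
\midrule
Ring & $n$ & $n$ & $1/n$\\
Square grid & $\sqrt n$ & $\sqrt n$ & $1/\sqrt n$\\
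Two linked stars & $r$ & $r$ & $1/r$\\
Complete binary tree & $\log n$ & $\log n$ & $1/\log n$\\
Hypercube & $\log n$ & $\sqrt{\log n}$ & $1/\sqrt{\log n}$\\
Bounded-degree expander & $\log n$ & $1$ & $1$\\
Star & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:graphs} lists networks on which \eqref{eq:law} is tight up to constants. In the third row, the hubs of two equal stars are joined by a path with $r\le n/2$ edges. For the first five rows, the sets $S,S'$ are opposite arcs, opposite strips, the leaves of the two stars, the leaves of the two main subtrees, and the two tails of the Hamming weight. The last two rows use $\ell\ge1/3$. The matching step sizes come from the gap for the hypercube and the expander, where it has order $1/\log n$ and $1$, respectively. In the other rows they come from $\bar D$.

The ring and the expander show that neither bound in terms of $\bar D$ can be improved by more than a constant factor. The star examples show that a large degree by itself does not restrict the step size, whereas a long path between hubs does.

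\section{Conclusions}\label{sec:conclusion}
With nonconvex local losses, the stability of a linear distributed method depends on the global geometry of the network. Its largest stable effective step size is $1/(L\bar D)$ up to a logarithmic factor. On long rings, a constant step size chosen without regard to the network leads to divergence, and a polynomially decaying one leads to an exponential overshoot.

Two questions remain open. The first is to determine $\alpha^\star(\mathcal{G})$ up to a constant factor on every graph. The second concerns methods whose coefficients react to the data, which our theorems do not cover: how much adaptivity is needed to remove the barrier?

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:calib}}\label{app:calib}
Let every loss be $-\nu x^2/2$ and let $x^0=1$. We use $\ln(1+t)\ge t/(1+t)$ for $t\ge0$.

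(a) By induction, $z^t$ is positive and nondecreasing, and $z^{t+1}\ge(1+\nu\alpha_t)z^t$. Both claims follow.

(b) Let $Q=\diag(\eta_i)$. For real $z>1$, define the symmetric matrix
\[
N(z)=(z-1)Q-\nu I+\rho\,\frac{2z-1}{z-1}\mathbf{L}_G .
\]
At $z_1=1+\nu/\bar\eta$ we have $\one^\T N(z_1)\one=0$, while $N(z)\succ0$ for large $z$. Hence the smallest eigenvalue of $N(z_0)$ is zero for some $z_0\ge z_1$. The off-diagonal entries of $N(z_0)$ are nonpositive. Taking entrywise absolute values of a vector therefore does not increase the quadratic form, so $N(z_0)$ has a nonzero null vector $v\ge0$.

Suppose that $\limsup_k\|\x^k\|^{1/k}<z_0$. Then $\hat\x=\sum_k\x^kz_0^{-k}$ converges absolutely. Since $\mathbf{L}_G\x^0=0$, we have $\mathbf{w}^k=\rho\mathbf{L}_G\sum_{j=0}^k\x^j$. Multiplying the first line of \eqref{eq:admm} by $z_0^{-k}Q$ and summing gives $N(z_0)\hat\x=z_0Q\one$. Thus $0=z_0v^\T Q\one>0$, a contradiction. Therefore
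\[
\limsup_k\Gamma^k(\nu)/k\ge\ln z_1\ge\nu/(\bar\eta+L).
\]

(c) Let $\Sigma_k=\sum_{j<k}(x_i^j)^2$, so that $\Sigma_1=1$. The hypothesis gives $(x_i^k)^2\ge2\nu\Sigma_k/B$. Hence $\Sigma_{k+1}\ge(1+2\nu/B)\Sigma_k$, and
\[
\limsup_k\Gamma^k(\nu)/k\ge\tfrac12\ln(1+2\nu/B)\ge\nu/(B+2L).
\]
This completes the proof. \done

\subsection{Proof of Lemma \ref{lem:convex}}\label{app:convex}
We use the logarithmic-integral argument behind Ingham-type uncertainty principles \cite{Ingham}. We also use Lemma \ref{lem:remez}, whose proof is independent of this one.

Fix $k$ and let $N=q(k+1)$. Each gradient evaluation multiplies a stored vector by $a$, so $\psi_i^k$ is a polynomial of degree at most $N$. Let
\[
m_k=\max_{a\in[\delta\nu,\nu]}|\psi_i^k(-a)| .
\]
The identity $P(t^2)=\psi_i^k(\nu t)\psi_i^k(-\nu t)$ defines a polynomial $P$ of degree at most $N$. It satisfies $P(0)=1$ and
\begin{equation}\label{eq:Pbound}
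|P(s)|\le Cm_ke^{-\alpha\nu k\sqrt s},\qquad s\in[\delta^2,1].
\end{equation}
With $\mathrm{i}=\sqrt{-1}$, consider
\[
\Phi(y)=P\Bigl(\frac{\delta^2+y^2}{1+y^2}\Bigr)\Bigl(\frac{1+\mathrm{i}y}{1-\mathrm{i}y}\Bigr)^N .
\]
This rational function is finite at infinity, and its only possible pole is $y=-\mathrm{i}$. It is therefore bounded and analytic in the upper half-plane, which gives
\[
\ln|\Phi(\mathrm{i}\delta)|\le\int_{\mathbb{R}}\ln|\Phi(y)|\,\frac{\delta\,dy}{\pi(\delta^2+y^2)} .
\]
The left side equals $N\ln\frac{1-\delta}{1+\delta}$, which is at least $-3N\delta$ because $\delta\le1/2$. For real $y$, the second factor of $\Phi$ has modulus one and the first obeys \eqref{eq:Pbound}. Keeping only $\delta\le|y|\le1$ in the integral, we also have
\[
\int_{\mathbb{R}}\sqrt{\frac{\delta^2+y^2}{1+y^2}}\,\frac{\delta\,dy}{\pi(\delta^2+y^2)}
\ge2\int_\delta^1\frac{\delta\,dy}{2\pi y}=\frac\delta\pi\ln\frac1\delta .
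\]
Consequently, by the choice of $\delta$,
\[
\ln(Cm_k)\ge\frac{\alpha\nu k\delta}{\pi}\ln\frac1\delta-3N\delta\ge2q\delta k-3q\delta .
\]

Apply Lemma \ref{lem:remez} to the polynomials $a\mapsto\psi_i^k(-a)$ with $\mathcal{I}=\mathcal{J}=[\delta\nu,\nu]$. Since $\chi(\varepsilon)\to0$ as $\varepsilon\to1$, we may choose $\varepsilon$ with $\chi(\varepsilon)\le\delta$. Then some $\nu'\in\mathcal{I}$ satisfies $|\psi_i^k(-\nu')|\ge e^{-q\delta(k+1)}m_k$ for infinitely many $k$. Hence $\limsup_k\Gamma^k(\nu')/k\ge q\delta$. \done

\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}
(a) Every eigenvalue of $H_i$ is $-\nu$ or $L$. Since $uu^\T+u'u'^\T=2\diag(s,1-s)$,
\[
\frac1n\sum_iH_i\succeq-\nu I+2\beta(L+\nu)\diag(s,1-s).
\]
The right side is at least $\mu I$ when $\theta\le s\le1-\theta$.

(b) We claim that every vector stored by agent $i$ after $k$ rounds is a linear combination, with coefficients independent of $s$, of $x^0$ and vectors
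\begin{equation}\label{eq:word}
\Pi_{i_m}\cdots\Pi_{i_1}x^0,\qquad i_1,\dots,i_m\in S\cup S',
\end{equation}
whose indices satisfy
\begin{equation}\label{eq:length}
\sum_{l=1}^{m-1}\dist(i_l,i_{l+1})+\dist(i_m,i)\le k .
\end{equation}
The claim holds initially and is preserved by linear combinations. Because $\Pi_i$ is a projection, the gradient map $H_i$ and the proximal map $(I+cH_i)^{-1}$ both have the form $c'I+c''\Pi_i$, with $c',c''$ independent of $s$. Appending the index $i$ leaves the left side of \eqref{eq:length} unchanged. Sending a vector to a neighbor increases it by at most one. This proves the claim.

In \eqref{eq:word}, let $j$ be the number of consecutive pairs $(i_l,i_{l+1})$ with one index in $S$ and the other in $S'$. By \eqref{eq:length}, $j\le k/r$. The vectors $u,u'$ have unit length, first coordinates $\pm\sqrt s$, and inner product $1-2s$. The first coordinate of \eqref{eq:word} is therefore $\pm s(1-2s)^j$, with a sign independent of $s$. This gives the degree bound.

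At $s=0$, every $H_i$ is diagonal with first entry $-\nu$. The first coordinates then follow the scalar run that defines $\psi_i^k(-\nu)$. \done

\subsection{Proof of Lemma \ref{lem:remez}}\label{app:remez}
Let $\mathcal{A}\subseteq\mathcal{I}$ be the set on which \eqref{eq:good} fails, and suppose that $|\mathcal{A}|>\varepsilon|\mathcal{I}|$. Then $P\ne0$. Write $\chi=\chi(\varepsilon)>0$. By \eqref{eq:remez} and the identity $T_j(\cosh t)=\cosh(jt)$,
\[
\max_{\mathcal{J}}|P|\le\cosh(d\chi)\,e^{-d\chi}\max_{\mathcal{J}}|P|<\max_{\mathcal{J}}|P|,
\]
which is a contradiction.

For a sequence of pairs, let $\mathcal{B}_j\subseteq\mathcal{I}$ be the sets on which \eqref{eq:good} holds. The sets $\bigcup_{j\ge l}\mathcal{B}_j$ decrease with $l$ and have measure at least $(1-\varepsilon)|\mathcal{I}|$. Their intersection has positive measure, and each of its points lies in infinitely many $\mathcal{B}_j$. \done

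\subsection{Proof of Lemma \ref{lem:graph}}\label{app:graph}
Splitting $\mathcal{V}$ into two nearly equal parts gives $\ell\ge1/3$. For the second bound we use ball growing, as in \cite{LR}.

Let $r=\lfloor6\ell\rfloor$ and start with $\mathcal{U}=\mathcal{V}$. Choose $v\in\mathcal{U}$, and let $B_j$ be the set of nodes of $\mathcal{U}$ within distance $jr$ of $v$ in $\mathcal{G}$. Take the smallest $j\ge0$ with $|B_{j+1}|\le2|B_j|$. Then $2^j\le|B_j|\le n$. Declare $B_j$ a cluster, remove $B_{j+1}$ from $\mathcal{U}$, and repeat until $\mathcal{U}$ is empty. The clusters contain at least $n/2$ nodes in total. Each has diameter at most $2r\log_2n$ in $\mathcal{G}$, and distinct clusters are at distance at least $r+1$.

Suppose that every cluster has at most $n/6$ nodes. Add clusters to a set $S$ until $|S|\ge n/6$, so that $|S|<n/3$. The remaining clusters form a set $S'$ with $|S'|\ge n/6$. Then $\ell\ge(r+1)/6>\ell$, which is impossible. Hence some cluster $\mathcal{C}$ has more than $n/6$ nodes.

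Let $t_1\ge\dots\ge t_n$ be the distances from the nodes to $\mathcal{C}$. The $j$ farthest nodes form a set at distance $t_j$ from $\mathcal{C}$, and $\min\{j,|\mathcal{C}|\}\ge j/6$. Thus $t_j\le6\ell n/j$. By the triangle inequality,
\begin{align*}
\bar D&\le2r\log_2n+\frac2n\sum_jt_j\\
&\le12\ell\log_2n+12\ell(1+\ln n)\le36\,\ell\log_2n,
\end{align*}
as claimed. \done

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}
For any vectors $z$ and $g$, smoothness gives
\begin{align}
f(z-\alpha g)&\le f(z)-\frac\alpha2\|\nabla f(z)\|^2-\frac\alpha2(1-\alpha L)\|g\|^2\notag\\
&\quad+\frac\alpha2\|g-\nabla f(z)\|^2 .\label{eq:descent}
\end{align}

(a) Induction along the tree gives $x_i^k=z^{k-\delta_i}$ and, for $k\ge D_o$, $v_o^k=\sum_i\nabla f_i(z^{k-2\delta_i})$. The map $G_i=\nabla f_i-\nabla f_o$ is $2L$-Lipschitz. For $k\ge D_o$, \eqref{eq:g} yields
\[
e^k\triangleq g^k-\nabla f(z^k)=\frac1n\sum_i\bigl(G_i(z^{k-2\delta_i})-G_i(z^k)\bigr).
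\]
Let $w_j$ be the fraction of agents with $2\delta_i\ge j$. Then
\[
\|e^k\|\le2L\alpha\sum_{j\ge1}w_j\|g^{k-j}\| .
\]
The choice of the root gives $\sum_{j\ge1}w_j=\frac2n\sum_i\delta_i\le2\bar D$. Since $4L\alpha\bar D=1/2$, Young's convolution inequality gives
\[
\sum_{k=D_o}^K\|e^k\|^2\le\frac14\sum_{k=D_o}^K\|g^k\|^2 .
\]
Also $\bar D\ge1/2$, so $\alpha L\le1/4$. Summing \eqref{eq:descent} over $k$ shows that $\frac\alpha2\sum_{k\ge D_o}\|\nabla f(z^k)\|^2\le f(x^0)-f^\star$.

(b) Drop the index $t$ and mark the next iterate with a plus sign. Let $a=\alpha L=\zeta^2/8$, $Z=\|\bar y\|/L$ and $U=(f(\bar x)-f^\star)/L$. Averaging \eqref{eq:gt} gives $\bar x_+=\bar x-\alpha\bar y$ and $\bar y=\frac1n\sum_i\nabla f_i(x_i)$. Hence $\|\bar y-\nabla f(\bar x)\|\le LX$, and \eqref{eq:descent} gives
\begin{equation}\label{eq:U}
U_+\le U-\frac{\alpha}{2L}\|\nabla f(\bar x)\|^2-\frac a4Z^2+\frac a2X^2 .
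\end{equation}
Let $\sigma=\|W_t-\mathbf{J}\|\le1$. Since $\|\x_+-\x\|/\sqrt n\le2X+aY+aZ$,
\[
X_+\le\sigma X+aY,\qquad Y_+\le\sigma Y+2X+aY+aZ .
\]

If $\sigma\le1-\zeta$, convexity of the square yields
\begin{align*}
X_+^2&\le(1-\zeta)X^2+a^2Y^2/\zeta,\\
Y_+^2&\le(1-\zeta)Y^2+3(4X^2+a^2Y^2+a^2Z^2)/\zeta .
\end{align*}
Combine these with \eqref{eq:U}. In the resulting bound on $V_+-V$, the coefficients of $X^2$, $Y^2$ and $Z^2$ are
\[
\frac{a-\zeta}2,\qquad\frac{a^2}\zeta+\frac{\zeta a^2}8-\frac{\zeta^3}{24},\qquad\frac{\zeta a^2}8-\frac a4 .
\]
The first is at most $-\zeta/4$, and the other two are negative.

If only $\sigma\le1$ is known, use $X_+^2\le2X^2+2a^2Y^2$ and $Y_+^2\le4(Y^2+4X^2+a^2Y^2+a^2Z^2)$. With \eqref{eq:U}, these give $V_+\le U+3X^2+5\zeta^2Y^2/24\le5V$. \done

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}
For each $k$, choose an agent that attains the maximum in $\Gamma^k(\nu)$. Let $P_k(s)$ be the first coordinate of its output on $\mathsf{P}_s$. Set $\mathcal{I}=[\theta,1-\theta]$ and $\mathcal{J}=[0,1-\theta]$. By Lemma \ref{lem:poly}, $P_k$ has degree at most $k/r+1$, and $\max_{\mathcal{J}}|P_k|\ge e^{\Gamma^k(\nu)}$. Moreover, $E_k\ge|P_k(s)|$ for $s\in\mathcal{I}$.

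Since $\cosh t\ge1+t^2/2$ and $\theta\le1/4$,
\[
\lim_{\varepsilon\to1}\chi(\varepsilon)=\arccosh\frac1{1-2\theta}\le\sqrt{\frac{4\theta}{1-2\theta}}<3\sqrt\theta .
\]
Fix $\varepsilon<1$ with $\chi(\varepsilon)\le3\sqrt\theta$. The first assertion of Lemma \ref{lem:remez} gives (a). The second assertion, applied along a subsequence that attains $\limsup_k\Gamma^k(\nu)/k$, gives (b).

For (c), use $\varepsilon_k=1/(2(k+1)^2)$ at round $k$. Since $\sum_{k\ge0}\varepsilon_k<1$, some $s\in\mathcal{I}$ avoids all the exceptional sets. Finally, $|\mathcal{J}|/|\mathcal{I}|\le3/2$ and $e^{\arccosh y}\le2y$, so $e^{\chi(\varepsilon_k)}\le6/\varepsilon_k=12(k+1)^2$. \done

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}
Choose $S,S'$ that attain $\ell=\beta r$, where $\beta n=\min\{|S|,|S'|\}$. Take $\mu=\nu=\beta L/4$, so that $\theta\le1/4$. For a stable method, Theorem \ref{thm:barrier}(b) gives $\nu\aeff\le3/(2r)$. This is $\aeff\le6/(L\ell)$. Lemma \ref{lem:graph} gives the last inequality in \eqref{eq:law}.

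When $f$ is strongly convex, Lemma \ref{lem:upper}(a) shows that all outputs of Algorithm \ref{alg:tree} converge to $x^\star$. The method is therefore stable. When the losses are equal, $g^k=\nabla f(z^k)$ for $k\ge D_o$. Lemma \ref{lem:calib}(a) then gives $\aeff\ge\alpha/(1+\alpha L)\ge1/(10L\bar D)$.

If $\gamma=\gamma(W)>0$, let $m=\lceil2/\sqrt\gamma\rceil-1$. Since $\gamma\le2$, we have $1\le m\le2/\sqrt\gamma$. Run \eqref{eq:gt} with $W_t=\phi_m(W)$ and $\alpha=1/(32L)$. By \eqref{eq:fejer} and Lemma \ref{lem:upper}(b) with $\zeta=1/2$, both $\nabla f(\bar x^t)$ and $X_t$ tend to zero. This method is therefore stable. With equal losses it takes one gradient step every $m$ rounds, so $\aeff\ge1/(33Lm)\ge\sqrt\gamma/(66L)$. \done

\subsection{Proofs of Theorems \ref{thm:constant} and \ref{thm:decay}}\label{app:rings}
A ring with $n\ge3$ nodes has two arcs of $\lceil n/4\rceil$ nodes at distance
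\[
r=\lfloor n/2\rfloor-\lceil n/4\rceil+1\ge n/5 .
\]
With $\beta=1/4$ and $\mu,\nu\le L/16$, we have $\theta\le1/4$. Hence $3\sqrt\theta\le3/2$ and $3\sqrt\theta/r\le7.5/n$.

\textbf{1. Constant step sizes:} In case (a), $\limsup_k\Gamma^k(\nu)/k\ge8/n$, so Theorem \ref{thm:barrier}(b) gives exponential divergence. In case (b), Lemma \ref{lem:convex} gives the same inequality for some $\nu'\le\nu$. Apply Theorem \ref{thm:barrier}(b) with $\nu'$, and note that $\Q(L,\nu',\mu)\subseteq\Q(L,\nu,\mu)$.

\textbf{2. Overshoot:} If $k\le(c_0n/15)^{1/\tau}$, then $7.5k/n\le c_0k^{1-\tau}/2$. Theorem \ref{thm:barrier}(a) gives
\[
\ln E_k\ge c_0k^{1-\tau}/2-c_1-3/2 .
\]
Taking the largest such $k$ proves Theorem \ref{thm:decay}(a).

For part (b), there is a constant $C_1$, depending only on $\tau$, such that $\ln(12(k+1)^2)\le C_1\ln n$ whenever $k\le n^{1/\tau}$. If $k\le c(n/\ln n)^{1/\tau}$ and $c\le1$ is small enough, then
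\[
\frac{5k}{n}\ln\bigl(12(k+1)^2\bigr)\le5C_1c^\tau k^{1-\tau}\le\frac{c_0}4k^{1-\tau}.
\]
Also $\ln(12(k+1)^2)\le c_0k^{1-\tau}/4+C_2$ for all $k$, where $C_2$ depends only on $c_0$ and $\tau$. Theorem \ref{thm:barrier}(c) now gives $\ln E_k\ge c_0k^{1-\tau}/2-c_1-C_2$ throughout this range. Decreasing $c$ if necessary proves (b).

\textbf{3. Matching method:} Let $W$ be the Metropolis matrix. Run \eqref{eq:gt} with
\[
\alpha=\frac1{32L},\quad W_t=\phi_{m_t}(W),\quad m_t=\bigl\lceil(t+1)^{\frac{\tau}{1-\tau}}\bigr\rceil .
\]
The first $t$ iterations use at most $2t^{1/(1-\tau)}$ rounds. Lemma \ref{lem:calib}(a) therefore gives
\[
\Gamma^k(\nu)\ge\bigl((k/2)^{1-\tau}-1\bigr)\ln\bigl(1+\nu/(32L)\bigr),
\]
which has the form \eqref{eq:growth}.

By \eqref{eq:fejer}, $\|W_t-\mathbf{J}\|\le1/2$ for all but at most $t_0=(2/\sqrt{\gamma(W)})^{(1-\tau)/\tau}$ iterations. Lemma \ref{lem:upper}(b) with $\zeta=1/2$ gives convergence and $V_t\le5^{t_0}V_0$. If $b_i=0$ and $\|x^0\|=1$, then $V_0\le1$. Strong convexity gives $\max_i\|x_i^t\|^2\le2n(L/\mu)V_t$. On a ring, $\gamma(W)=\frac23(1-\cos(2\pi/n))$ has order $n^{-2}$. Thus $t_0=\mathcal{O}(n^{(1-\tau)/\tau})$, and the stated bound follows. \done

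\subsection{Proof of Corollary \ref{cor:hsm}}\label{app:hsm}
On a ring with equal losses, \eqref{eq:admm} is gradient descent with step sizes $(k+1)^{-1/3}/(3c_\eta)$. By Lemma \ref{lem:calib}(a) and concavity of the logarithm,
\[
\Gamma^k(\nu)\ge k^{2/3}\ln\bigl(1+\nu/(3c_\eta)\bigr).
\]
Theorem \ref{thm:decay}(a) with $\tau=1/3$ gives the claim about the error.

With zero regularizers, the KKT residual $\mathcal{R}$ of \cite{HSM} is
\begin{align*}
\mathcal{R}^2&=\|\nabla F(\x)-M^\T\bm\lambda_1-\bm\lambda_2\|^2+\|\bm\lambda_2\|^2\\
&\quad+\|M\x\|^2+\|\x-\y\|^2,
\end{align*}
where $\bm\lambda_1,\bm\lambda_2$ are the edge and splitting multipliers. Since $M\one=0$, we have $\|\sum_jH_jx_j\|\le\sqrt{2n}\,\mathcal{R}$. Summing along a path gives $\|x_i-x_j\|\le\sqrt n\,\mathcal{R}$. Therefore
\[
\mu\|x_i\|\le\Bigl\|\frac1n\sum_jH_jx_i\Bigr\|\le(1+L\sqrt n)\,\mathcal{R}.
\]
For large $n$, the polynomial factor is absorbed by decreasing $c$. \done

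\subsection{Proof of Theorem \ref{thm:expander}}\label{app:expander}
Suppose first that $\gamma_0=\inf_{\mathcal{W}}\gamma(W)>0$. Run \eqref{eq:gt} from zero with $W_t=(I+W)/2$, $\zeta=\gamma_0/2$ and $\alpha=\zeta^2/(8L)$. In the variables $(\x,\y-\nabla F(\x))$, this is a stationary gossip rule. It converges by Lemma \ref{lem:upper}(b).

Now let $\gamma_0=0$, and suppose that some rule converges as stated. We construct a scalar problem on which it diverges. Define
\[
\kappa_j(\lambda)=-C(\lambda)\bigl(A(\lambda)+LB(\lambda)C(\lambda)\bigr)^{j-1}B(\lambda)
\]
and $R(z,\lambda)=\sum_{j\ge1}\kappa_j(\lambda)z^{-j}$. With $\mathbf{u}^k=\nabla F(\x^k)-L\x^k$, the rule reads
\begin{equation}\label{eq:conv}
\x^k=-\sum_{j=1}^k\kappa_j(W)\mathbf{u}^{k-j}.
\end{equation}

\textbf{1. Consequences of convergence:} Let $\Lambda\subseteq[-1,1]$ be the union of the spectra of the matrices in $\mathcal{W}$. Take $H_i=L$ for all $i$, and let $(b_i)$ be an eigenvector of $W$. Then $\mathbf{u}^k=(b_i)$ for all $k$. By \eqref{eq:conv}, $\sum_j\kappa_j(\lambda)$ converges for every $\lambda\in\Lambda$. The choice $b_i=1$ gives $\sum_j\kappa_j(1)=1/L$. By Abel's theorem, there is $z_1>1$ with
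\begin{equation}\label{eq:z1}
(L+\nu)R(z_1,1)>1 .
\end{equation}

\textbf{2. Continuity in $\lambda$:} For $\lambda\in\Lambda$, the function $R(\cdot,\lambda)$ is rational and vanishes at infinity. It has at most $m$ poles, counted with multiplicity, and all lie in the closed unit disc. Write it as a quotient whose denominator is monic of degree $m$ with all roots in that disc. The coefficients of the denominator are at most $2^m$ in modulus. Each coefficient of the numerator is a sum of products of these with $\kappa_1(\lambda),\dots,\kappa_m(\lambda)$, so it is bounded uniformly on $\Lambda$.

It follows that $R$ is bounded on $|z|=\sqrt{z_1}$, uniformly in $\lambda\in\Lambda$. Cauchy's estimate gives $|\kappa_j(\lambda)|\le C_3z_1^{j/2}$ for a constant $C_3$. The series for $R(z_1,\cdot)$ therefore converges uniformly, and its sum is bounded and continuous on $\Lambda$.

\textbf{3. A set with little leakage:} We use the positive-part argument from the standard proof of Cheeger's inequality. For $W\in\mathcal{W}$, take an eigenvector $\varphi\perp\one$ for $\lambda_2(W)$. Choose its sign so that the nonempty set $S=\{i:\varphi_i>0\}$ has at most $n/2$ nodes. Let $v$ be the normalized positive part of $\varphi$. Since $W$ is entrywise nonnegative, $(Wv)_i\ge\lambda_2v_i$ for $i\in S$. Hence $v^\T(I-W)v\le\gamma(W)$.

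By Markov's inequality, the spectral measure of $v$ concentrates at $\lambda=1$ as $\gamma(W)\to0$. Step 2 and \eqref{eq:z1} then give a matrix $W\in\mathcal{W}$ with $(L+\nu)v^\T R(z_1,W)v>1$.

\textbf{4. Divergence:} Let $\Pi$ be the coordinate projection onto $S$. The symmetric matrix
\[
\Theta(z)=(L+\nu)\,\Pi R(z,W)\Pi
\]
is continuous for real $z\ge z_1$ and tends to zero as $z\to\infty$. Its largest eigenvalue exceeds one at $z_1$. Hence $\Theta(z_0)w=w$ for some $z_0>z_1$ and some $w=\Pi w\ne0$.

Set $H_i=-\nu$ on $S$, $H_i=L$ elsewhere, and $b_i=w_i$. The average curvature is at least $(L-\nu)/2\ge\mu$, so this problem lies in $\Q(L,\nu,\mu)$. It has $\mathbf{u}^k=w-(L+\nu)\Pi\x^k$. If $\limsup_k\|\x^k\|^{1/k}<z_0$, then $\hat\x=\sum_k\x^kz_0^{-k}$ converges absolutely, and \eqref{eq:conv} gives
\[
\hat\x=-R(z_0,W)\Bigl(\frac{z_0}{z_0-1}w-(L+\nu)\Pi\hat\x\Bigr).
\]
Multiplying by $w^\T$ and using $\Theta(z_0)w=w$, we obtain
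\[
w^\T\hat\x=-\frac{z_0\|w\|^2}{(z_0-1)(L+\nu)}+w^\T\hat\x,
\]
which is impossible. The rule therefore diverges exponentially on this problem, contrary to the assumption. \done

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{NIDS} Z. Li, W. Shi, and M. Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{CKS} X. Chen, I. Kuruzov, and G. Scutari, ``A line-search-free method for adaptive decentralized optimization,'' arXiv:2605.00711, 2026.
\bibitem{XKK} R. Xin, U. A. Khan, and S. Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
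\bibitem{EXTRA} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{AY} S. A. Alghunaim and K. Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.
\bibitem{ZY} J. Zeng and W. Yin, ``On nonconvex decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{NEXT} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, 2016.
\bibitem{LCMH} J. Li, X. Chen, S. Ma, and M. Hong, ``Problem-parameter-free decentralized nonconvex stochastic optimization,'' arXiv:2402.08821, 2024.
\bibitem{HSM} Y. Zhang, Y. Xiong, J. Xu, K. You, and Y. Shi, ``Heterogeneous stochastic momentum ADMM for distributed nonconvex composite optimization,'' arXiv:2603.07682, 2026.
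\bibitem{AS15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{SH} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{LD} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{HZZS} M. Hong, S. Zeng, J. Zhang, and H. Sun, ``On the divergence of decentralized non-convex optimization,'' arXiv:2006.11662, 2020.
\bibitem{CK} W. Choi and J. Kim, ``On the convergence of decentralized gradient descent with diminishing stepsize, revisited,'' arXiv:2203.09079, 2022.
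\bibitem{TBS} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023.
\bibitem{YLFH} J. Yang, X. Li, I. Fatkhullin, and N. He, ``Two sides of one coin: The limits of untuned SGD and the power of adaptive methods,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{AS16} Y. Arjevani and O. Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' in \emph{Proc. ICML}, 2016.
\bibitem{Halmos} P. R. Halmos, ``Two subspaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~144, 1969.
\bibitem{Gromov} M. Gromov, \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.
\bibitem{BHG} D. Blatt, A. O. Hero, and H. Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, vol.~18, 2007.
\bibitem{KSJ} A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' in \emph{Proc. NeurIPS}, 2022.
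\bibitem{QL} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{SVL} A. Sundararajan, B. Van Scoy, and L. Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020.
\bibitem{Ingham} A. E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol.~9, 1934.
\bibitem{LR} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol.~46, 1999.
\end{thebibliography}

\end{document}
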